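# Random Access Game in Rayleigh Fading with Capture: At Most Two Equilibria without Channel State Information, Arbitrarily Many with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Nash equilibria of a slotted ALOHA network in which selfish nodes, with statistically identical channels and arbitrary throughput demands, minimize their transmission probabilities. Let $c_k$ be the probability that a given packet is received when $k$ packets are sent. Without channel state information (CSI), we prove that there are at most two equilibria, and at most one stable equilibrium, whenever $c_k$ is nonincreasing and $k(c_k/c_{k+1}-1)$ is nondecreasing. This covers power capture in Rayleigh fading with every guard zone, signal to interference plus noise ratio (SINR) capture with any log-concave density of the power gain, and $M$-packet reception. With perfect CSI, the bound of two proposed by Hsu and Su fails already for two nodes. Over all network sizes, the number of equilibria in Rayleigh fading is unbounded for every finite positive capture ratio or guard zone. The number of *stable* equilibria is unbounded for every finite positive guard zone and every finite capture ratio of at least $5/2$.

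## I. Introduction

The throughput curve of ALOHA [1] rises and then falls, so a demand below its peak can be met at two different loads. For nodes with different demands, the curve is replaced by $n$ nonlinear equations in $n$ transmission probabilities. Their solutions are the equilibria of a game studied by Jin and Kesidis [2], in which each node spends the least power that meets its demand. The number and stability of these equilibria determine whether a self-regulating network can become stuck at a wasteful operating point.

Menache and Shimkin [3] proved that the collision channel has exactly two equilibria for demands inside the feasible region, with or without CSI. For multipacket reception, they showed that one equilibrium is best for all nodes, although there can be several [4].

Hsu and Su [5] studied Rayleigh fading with capture. Without CSI, they obtained the bound of two for SINR capture (see also [6]) and uniqueness for power capture with guard zone $\Delta=0$. With perfect CSI, they obtained the bound of two for homogeneous nodes under power capture. They observed it in simulations of heterogeneous nodes under SINR capture, and left its proof open. Their conclusion states the bound for both capture models. They also found a Braess-like paradox, in which CSI lowers the throughput of homogeneous nodes.

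The proofs of the bound of two for heterogeneous nodes use a product formula for the throughput, which allows all but one unknown to be eliminated explicitly. Power capture with $0<\Delta<\infty$ has no such formula. In general, neither does SINR capture in other fading environments, nor a receiver that decodes up to $M$ packets.

In this paper, we settle the question for both capture models of [5]. Without CSI, we prove the bound of two for every symmetric receiver whose success probabilities satisfy a monotonicity condition, called regularity (Theorem 1). Both capture models are regular in Rayleigh fading, and SINR capture is also regular in Rician fading and in Nakagami-$m$ fading with $m\ge1$ (Theorem 2). With perfect CSI in Rayleigh fading, no bound independent of $n$ exists for any finite positive capture ratio or guard zone (Theorems 3 and 4). Under power capture, and under SINR capture with ratio at least $5/2$, even the stable equilibria can be arbitrarily numerous. This is a different Braess-like paradox from that of [5]: information creates stable, inefficient operating points that cannot exist without it.

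Several tools come from earlier work. The potential in Lemma 2 extends the one used for $\Delta=0$ in [5], in a proof for which the authors acknowledge F. Nazarov. The concavity in Lemma 1 is an instance of the local criterion of Chen and Wang [9] for the strongly log-concave functions of Gurvits [8], and we prove it by a trickle-down argument in the spirit of [10]. The second-derivative test at a turning point is classical for monotone convex problems [11]. The main new step is to place all equilibria on one curve and to show that this test applies at *every* turning point of the curve.

Section II describes the game. Sections III and IV treat the network without CSI and with perfect CSI, respectively. Section V gives the consequences for distributed algorithms, and Section VI concludes.

## II. Problem Formulation

There are $n\ge2$ backlogged nodes sending to one base station. Their power gains $X_1,\dots,X_n$ in a slot are independent and identically distributed (i.i.d.). In Rayleigh fading they are exponential with mean one. Node $i$ has demand $\rho_i>0$, average transmission probability $p_i$, and throughput $r_i(\mathbf p)$. Vector inequalities, including strict ones, hold in every coordinate.

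### A. Reception Models

Below, $j$ ranges over the other transmitting nodes.

1. *SINR capture.* Packet $i$ is received if $X_i>b(\eta+\sum_jX_j)$, where $b>0$ is the capture ratio and $\eta\ge0$ is the noise to signal ratio.
2. *Power capture.* Packet $i$ is received if $X_i>(1+\Delta)\max_jX_j$, where $\Delta\ge0$ is the guard zone. A lone packet is always received.

We write $a=b$ in the first model, and $a=1+\Delta$, $\eta=0$ in the second.

With perfect CSI, best responses are threshold strategies [5]. In Rayleigh fading, node $i$ therefore transmits when $X_i>-\ln p_i$.

Without CSI, node $i$ transmits independently of its gain. Both models are then symmetric multipacket reception models [7]. Such a model is described by the probability $c_k$ that a given one of $k$ simultaneous packets is received. Let $K$ be the number of transmitters, and let $K_{-i}$ and $K_{-ij}$ omit the indicated nodes. Then
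$$r_i(\mathbf p)=p_i\,\mathbb E\,c_{1+K_{-i}}.\tag{1}$$

**Definition 1.** A sequence $\alpha_0\ge\dots\ge\alpha_m\ge0$ with $\alpha_0>0$ is *regular* if
$$\kappa_k=k\left(\frac{\alpha_{k-1}}{\alpha_k}-1\right),\qquad k=1,\dots,m,$$
is nondecreasing, where $\kappa_k=\infty$ if $\alpha_k=0$. A reception model is regular if $(\alpha_0,\dots,\alpha_{n-1})=(c_1,\dots,c_n)$ is regular. In that case $\kappa_k=k(c_k/c_{k+1}-1)$.

### B. Nash Equilibria

**Definition 2.** A profile $\mathbf p\in[0,1]^n$ is a *Nash equilibrium* if each $p_i$ is the smallest probability for which $r_i\ge\rho_i$, given the other coordinates.

Every equilibrium solves
$$\mathbf r(\mathbf p)=\boldsymbol\rho.\tag{2}$$
Without CSI, every solution is an equilibrium by (1). With CSI, a solution in $(0,e^{-a\eta})^n$ is an equilibrium, because $r_i$ is strictly increasing in $p_i$ on that set. All our constructions with CSI lie in this set.

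The solutions of (2) are the fixed points of the update map
$$\Phi_i(\mathbf p)=\rho_i\,p_i/r_i(\mathbf p).$$
The conditional success probability $r_i/p_i$ is continuous and nonincreasing in every coordinate, with or without CSI. Hence $\Phi$ is nondecreasing.

**Definition 3.** An equilibrium is *stable* if the Jacobian $D\Phi$ has spectral radius less than one there, and *unstable* if the radius exceeds one. A *trap* is a box $[\mathbf l,\mathbf u]\subset(0,1]^n$ with $\mathbf r(\mathbf l)<\boldsymbol\rho<\mathbf r(\mathbf u)$.

The following consequence of monotonicity is standard; compare [4].

**Proposition 1.** *If $\mathbf 0<\mathbf l\le\mathbf u$ and $\mathbf r(\mathbf l)\le\boldsymbol\rho\le\mathbf r(\mathbf u)$, then $\Phi$ maps $[\mathbf l,\mathbf u]$ into itself, and (2) has a least solution in this box. If $\mathbf r(\mathbf u)\ge\boldsymbol\rho$ for some $\mathbf u$, then (2) has a least solution overall, and it lies below $\mathbf u$.*

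*Proof.* We have $\Phi(\mathbf l)\ge\mathbf l$ and $\Phi(\mathbf u)\le\mathbf u$. The iterates of $\mathbf l$ increase to a fixed point lying below every fixed point that is at least $\mathbf l$. For the last assertion, take $\mathbf l=\boldsymbol\rho$ and use $\mathbf r(\mathbf p)\le\mathbf p$. ∎

## III. Network without CSI

### A. Equilibrium point analysis for regular reception

Throughout this subsection, gradients and Hessians are taken in the variables $t_i=\ln p_i$. We need three lemmas.

**Lemma 1.** *Let $\alpha_0,\dots,\alpha_m$ be regular. Put $f(\mathbf t)=\mathbb E\,\alpha_K$, where $K$ is a sum of independent Bernoulli variables with means $e^{t_1},\dots,e^{t_m}$. Then $\ln f$ is concave on $(-\infty,0]^m$. At every $\mathbf t<\mathbf 0$:*

1. *if $\alpha_m<\alpha_0$, then $\mathbf h^T(\nabla^2\ln f)\mathbf h<0$ for all $\mathbf h>\mathbf 0$;*
2. *if $\alpha_1<\alpha_0$, then $\nabla^2\ln f$ is negative definite.*

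*Proof.* See Appendix A. ∎

Let $J$ be the matrix with entries $J_{ij}=\partial r_i/\partial t_j$. By (1),
$$J_{ii}=r_i,\qquad J_{ij}=-p_ip_j\,\mathbb E\left[c_{1+K_{-ij}}-c_{2+K_{-ij}}\right]\quad(i\ne j).\tag{3}$$
In particular, $J$ is symmetric.

**Lemma 2.** *Suppose the reception model is regular and $c_1>c_n$. Wherever $\mathbf r>\mathbf 0$, the off-diagonal entries of $J$ are negative, and its smallest eigenvalue is simple with a positive eigenvector. On $(0,1)^n$, all other eigenvalues of $J$ are positive.*

*Proof.* Suppose exactly $u$ nodes other than $i,j$ transmit with probability one. Then $K_{-ij}$ takes each value $u,\dots,n-2$ with positive probability, so $J_{ij}=0$ would imply $c_{u+1}=c_n$. Since $r_i>0$, this common value would be positive. We would get $\kappa_{n-1}=0$, and regularity would force $c_1=c_n$. Hence $J_{ij}<0$, and the Perron–Frobenius theorem gives the first assertion.

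For the second, put $W_k=\sum_{j=k+1}^nc_j$ for $0\le k\le n$. We claim that $(W_k)$ is regular. Let $M$ be the last index with $c_M>0$, and let $R_k=W_k/(kc_k)$ for $1\le k\le M$. Since $k(W_{k-1}/W_k-1)=1/R_k$, we must show that $R_k$ is nonincreasing. We have
$$R_M=0,\qquad R_k=\frac{1+(k+1)R_{k+1}}{k+\kappa_k}\quad(k<M).$$
The inequality $(\kappa_k-1)R_{k+1}\le1$ holds for $k=M-1$. If it holds for some $k\ge2$, then
$$(\kappa_{k-1}-1)R_k\le(\kappa_k-1)R_k\le\frac{\kappa_k-1+k+1}{k+\kappa_k}=1.$$
It therefore holds for all $k<M$, and
$$R_k-R_{k+1}=\frac{1-(\kappa_k-1)R_{k+1}}{k+\kappa_k}\ge0.$$

Now let $H=\mathbb E\,W_K$. Then $\nabla H=-\mathbf r$ and $\nabla^2H=-J$. Since $W_1<W_0$, Lemma 1 shows that
$$J+\mathbf r\mathbf r^T/H=-H\,\nabla^2\ln H$$
is positive definite. Thus $J$ is positive definite on a hyperplane, and has at most one nonpositive eigenvalue. ∎

The next lemma replaces the explicit elimination that is available for product-form throughputs.

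**Lemma 3.** *Let $c_1\ge\dots\ge c_n\ge0$ with $c_1>0$, and fix $\boldsymbol\rho>\mathbf 0$. There are a smooth injective curve $\mathbf p:(0,\theta^*)\to(0,1)^n$ with nonzero derivative, and a smooth function $\sigma>0$ with $\sigma(0+)=0$, such that*
$$\mathbf r(\mathbf p(\theta))=\sigma(\theta)\boldsymbol\rho.\tag{4}$$
*The curve has the following properties.*

1. *It contains every point of $(0,1)^n$ at which $\mathbf r$ is a multiple of $\boldsymbol\rho$.*
2. *Its accumulation points as $\theta\to\theta^*$ lie on the boundary of the cube.*
3. *If $\mathbf q$ is a boundary point and $\mathbf r(\mathbf q)$ is a positive multiple of $\boldsymbol\rho$, then $\mathbf p(\theta)\to\mathbf q$ as $\theta\to\theta^*$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Consider a regular reception model without CSI, and any demands $\boldsymbol\rho>\mathbf 0$.*

1. *There are at most two Nash equilibria. If there are two, one is strictly smaller in every coordinate. The smaller is stable and the larger is unstable.*
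2. *There are numbers $0\le\sigma_0\le\sigma_1$ such that the demands $s\boldsymbol\rho$, $s>0$, have no equilibrium if $s>\sigma_1$, exactly two if $\sigma_0\le s<\sigma_1$, and exactly one otherwise.*
3. *Every feasible demand vector has a unique equilibrium if and only if $\kappa_{n-1}\le1$.*

*Proof.* If $c_1=c_n$, then $r_i=c_1p_i$ and all assertions are immediate. Assume $c_1>c_n$.

*Counting.* Let $\mathbf t(\theta)=\ln\mathbf p(\theta)$, and suppose $\sigma'(\theta)=0$. Differentiating (4) gives $J\mathbf t'=\mathbf 0$. By Lemma 2, zero is the smallest eigenvalue of $J$, so $\mathbf t'=\pm\mathbf h$ for some $\mathbf h>\mathbf 0$.

Differentiating $\ln r_i=\ln\sigma+\ln\rho_i$ twice at this point gives
$$\mathbf h^T(\nabla^2\ln r_i)\mathbf h+\frac{(J\mathbf t'')_i}{r_i}=\frac{\sigma''}{\sigma}.$$
Multiply by $h_ir_i$ and sum over $i$. Since $\mathbf h^TJ=\mathbf 0$,
$$\frac{\sigma''}{\sigma}\sum_ih_ir_i=\sum_ih_ir_i\,\mathbf h^T(\nabla^2\ln r_i)\mathbf h.$$
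Every term on the right is negative, by Lemma 1 applied to $\ln r_i=t_i+\ln\mathbb E\,c_{1+K_{-i}}$.

Thus every critical point of $\sigma$ is a strict local maximum, and there is at most one. So $\sigma$ is either strictly increasing, or strictly increasing and then strictly decreasing.

Put $\sigma_0=\sigma(\theta^*-)$ and $\sigma_1=\sup\sigma$. By Lemma 3, the interior equilibria for $s\boldsymbol\rho$ correspond to the solutions of $\sigma(\theta)=s$. By the same lemma and compactness, there is exactly one boundary equilibrium if $s=\sigma_0$, and none otherwise. This proves assertion 2 and the bound of two.

*Order and stability.* At an equilibrium, $D\Phi$ is similar to the nonnegative matrix $I-\operatorname{diag}(\boldsymbol\rho)^{-1}J$. The equilibrium is therefore stable if $\lambda_{\min}(J)>0$ and unstable if $\lambda_{\min}(J)<0$.

Suppose there are two equilibria. By Proposition 1 we may label them so that $\mathbf p\le\mathbf q$. Put $\mathbf h=\ln\mathbf q-\ln\mathbf p\ne\mathbf 0$. Concavity of each $\ln r_i$ gives $J(\mathbf p)\mathbf h\ge\mathbf 0$. As the off-diagonal entries of $J(\mathbf p)$ are negative, no $h_i$ can vanish.

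Each $\ln r_i$ is consequently strictly concave on the segment from $\ln\mathbf p$ to $\ln\mathbf q$, with equal values at the ends. Hence $J(\mathbf p)\mathbf h>\mathbf 0>J(\mathbf q)\mathbf h$. Taking inner products with the positive eigenvectors of Lemma 2 gives $\lambda_{\min}(J(\mathbf p))>0>\lambda_{\min}(J(\mathbf q))$.

*Uniqueness.* Put $C_k=kc_k$ and $C_0=0$. Summing (3) gives
$$\sum_jJ_{ij}=p_i\,\mathbb E\left[C_{K_{-i}+1}-C_{K_{-i}}\right].$$
If $\kappa_{n-1}\le1$, then $C_{k+1}-C_k=c_{k+1}(1-\kappa_k)\ge0$ for $k\ge1$, while $C_1>C_0$. All row sums of $J$ are then positive on $(0,1)^n$. So $J$ is nonsingular, $\sigma$ has no critical point, and $\sigma_0=\sigma_1$.

If $\kappa_{n-1}>1$, consider the total throughput $\mathbb E\,C_K$ at $(p,\dots,p)$. It vanishes at $p=0$. At $p=1$, it either vanishes or has derivative $n(C_n-C_{n-1})<0$. It therefore takes some positive value twice. ∎

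### B. Equilibrium point analysis for the capture models

**Theorem 2.** *Without CSI, each of the following models is regular. Each therefore has at most two equilibria, and at most one stable equilibrium, for every $n$ and all demands.*

1. *Power capture in Rayleigh fading, for every $\Delta\ge0$.*
2. *SINR capture with any $b>0$ and $\eta\ge0$, if the i.i.d. power gains have a log-concave density and $c_1>0$.*
3. *$M$-packet reception, in which $c_k=1$ for $k\le M$ and $c_k=0$ for $k>M$.*

*Proof.* In the first model,
$$c_k=\int_0^\infty(1-e^{-x/a})^{k-1}e^{-x}\,dx=a\int_0^1u^{a-1}(1-u)^{k-1}\,du.$$
Hence $c_k/c_{k+1}=(k+a)/k$, and $\kappa_k=1+\Delta$ for all $k$.

A nonincreasing log-concave sequence with positive first term is regular. This settles the third model. For the second, we prove that $(c_k)$ is log-concave by a standard total positivity argument [12].

Let $X$ be a generic gain. For $y\ge0$ put $g(y)=\Pr[X>b(\eta+y)]$ and $g_1(y)=\mathbb E\,g(y+X)$. Let $\phi_k$ be the density of a sum of $k$ gains. Both $g$ and $\phi_k$ are log-concave, and $X\ge0$. Thus, for $y<z$,
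$$A(y,z):=g(y)g_1(z)-g(z)g_1(y)\le0,$$
$$B_k(y,z):=\phi_k(y)\phi_{k+1}(z)-\phi_k(z)\phi_{k+1}(y)\ge0.$$
For $k\ge1$ we have $c_{k+1}=\int g\phi_k$ and $c_{k+2}=\int g_1\phi_k$. It follows that
$$c_{k+1}c_{k+3}-c_{k+2}^2=\iint_{y<z}A(y,z)B_k(y,z)\,dy\,dz\le0.$$
Finally, $c_1c_3-c_2^2=\mathbb E\,A(0,X)\le0$. ∎

*Remarks:*

1. The power gain has a log-concave density in Rayleigh fading, Rician fading, and Nakagami-$m$ fading with $m\ge1$.
2. In Rayleigh fading, $\Delta=0$ is the only guard zone for which the equilibrium is always unique. Under SINR capture in Rayleigh fading we have $\kappa_k=kb$, so it is always unique exactly when $(n-1)b\le1$.

We do not claim that regularity is necessary for the bound of two. It cannot, however, be replaced by the natural requirement that the mean number $kc_k$ of received packets be unimodal.

**Example 1.** Let $n=4$ and $(c_k)=(1,2\varepsilon,\varepsilon,0)$. For small $\varepsilon>0$, the sequence $kc_k$ is decreasing. Take $\boldsymbol\rho=\varepsilon(2,2,\frac3{16},\frac3{16})$. At $\mathbf p=(1-\varepsilon z,1-\varepsilon z,1-w,1-w)$,
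$$r_1/\varepsilon=zw^2+2w+O(\varepsilon),\qquad r_3/\varepsilon=w(1-w)+O(\varepsilon),$$
and both are polynomials in $(\varepsilon,z,w)$. At $\varepsilon=0$, the equations have the nondegenerate solutions $(z,w)=(24,\frac14)$ and $(\frac89,\frac34)$. These persist for small $\varepsilon$. Proposition 1 gives a third equilibrium below $(3\varepsilon,\dots,3\varepsilon)$.

## IV. Network with Perfect CSI

The fading in this section is Rayleigh.

### A. Equilibrium point analysis

The bound of two fails already in the smallest network.

**Example 2.** Let $n=2$, $b=5$ and $\eta=0$. For two nodes this is also power capture with $\Delta=4$. The substitution $w=e^{-X_1}$ gives
$$r_1=\int_0^{p_1}\left(1-\min\{p_2,w^{1/5}\}\right)dw=\begin{cases}p_1(1-p_2)+p_2^6/6,&p_1\ge p_2^5,\\ p_1-\frac56p_1^{6/5},&p_1\le p_2^5,\end{cases}$$
and symmetrically for $r_2$. Take $\boldsymbol\rho=(0.27,0.16)$. For $0.2\le p_2\le0.755$, the first demand is met exactly by $p_1=(0.27-p_2^6/6)/(1-p_2)<1$. Along this curve, $r_2$ takes the following values, rounded to four decimals.

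| $p_2$ | 0.2 | 0.5 | 0.75 | 0.755 |
|---|---|---|---|---|
| $r_2$ | 0.1327 | 0.2365 | 0.1599 | 0.1602 |

So there are at least three equilibria, located near $(0.360,0.249)$, $(0.917,0.734)$ and $(0.964,0.751)$. At the third, $p_2<p_1^5$. There $D\Phi$ is triangular with diagonal entries in $[0,1)$, so this equilibrium is stable.

**Theorem 3.** *Consider SINR capture with perfect CSI in Rayleigh fading, with any $0<b<\infty$ and $\eta\ge0$. For every $L$, some finite network and demands have at least $2^L$ Nash equilibria.*

*Proof.* Form $L$ groups, where group $l$ has $n_l=\lceil\exp(N^{L+1-l})\rceil$ nodes, each with transmission probability $x_l/n_l$. Let $N\to\infty$, with $\mathbf x$ in a compact subset of $(0,\infty)^L$.

The number of transmitters in group $l$ is asymptotically Poisson with mean $x_l$. Each has gain $\ln(n_l/x_l)$ plus a unit exponential variable. Noise and later groups are negligible on this scale. Consequently, up to events of vanishing probability, a packet of group $l$ succeeds if no other node of groups $1,\dots,l$ transmits, and fails if more than $1/b$ other nodes of group $l$ transmit. The total throughput $S_l$ of the group therefore satisfies, uniformly,
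$$x_le^{-x_1-\dots-x_l}-o(1)\le S_l\le x_l\Pr[\operatorname{Poisson}(x_l)\le1/b]+o(1).$$

Define recursively $D_l=\frac12\exp(-1-\sum_{j<l}U_j)$, and choose $U_l>1$ so large that $U_l\Pr[\operatorname{Poisson}(U_l)\le1/b]<D_l$. Give each node of group $l$ the demand $D_l/n_l$.

For large $N$, on the box $\prod_l[D_l/2,U_l]$, the function $S_l-D_l$ is positive when $x_l=1$ and negative when $x_l\in\{D_l/2,U_l\}$. The hyperplanes $x_l=1$ cut this box into $2^L$ smaller boxes. By the Poincaré–Miranda theorem [14], each has a common zero of these functions in its interior. ∎

### B. Braess-like paradox: many stable equilibria

Unstable equilibria do not attract a self-regulating network. The next theorem shows that CSI also creates stable ones.

**Theorem 4.** *Assume perfect CSI and Rayleigh fading. Consider either power capture with $0<\Delta<\infty$, or SINR capture with $5/2\le b<\infty$ and any $\eta\ge0$. For every $L$, there are a finite network and a nonempty open set of demand vectors, each of which has $L$ stable Nash equilibria*
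$$\mathbf p^{(1)}<\mathbf p^{(2)}<\dots<\mathbf p^{(L)}$$
*lying in pairwise disjoint traps.*

*Proof.* See Appendix C. ∎

*Discussion:*

1. All these equilibria deliver the same throughputs, and every node spends more power at each successive one. By Theorem 2, the same receivers never have two stable equilibria when the nodes lack CSI.
2. In Example 2, the stable equilibrium without CSI is near $(0.331,0.221)$. With CSI, the network can remain near $(0.964,0.751)$, at more than three times the total power.
3. The mechanism is saturation of interference. A node that transmits more often adds only its weaker channel states. Once these are too weak to destroy a packet from a high-threshold node on their own, the feedback between the two nodes weakens, and stability can return at a higher load.

## V. Distributed Algorithms

With exact throughput estimates, the mechanism of [5] is
$$p_i(m+1)=p_i(m)+\epsilon(m)\left[\min\{1,\Phi_i(\mathbf p(m))\}-p_i(m)\right].\tag{5}$$
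We assume $0<\epsilon(m)\le1$ and $\sum_m\epsilon(m)=\infty$.

**Proposition 2.** *Consider a regular reception model without CSI. If $\mathbf r(\mathbf u)>\boldsymbol\rho$, then (5) converges to the least equilibrium from every $\mathbf p(0)\le\mathbf u$.*

*Proof.* Suppose a second, larger equilibrium $\mathbf q$ satisfies $\mathbf q\le\mathbf u$. Concavity of each $\ln r_i$ gives $J(\mathbf q)(\ln\mathbf u-\ln\mathbf q)>\mathbf 0$. Pairing with the positive eigenvector gives $\lambda_{\min}(J(\mathbf q))>0$, contrary to Theorem 1. So $[\mathbf 0,\mathbf u]$ contains exactly one equilibrium.

By (1), $\Phi$ extends continuously to this box. Each step of (5) preserves order, so the trajectory lies between those started at $\mathbf 0$ and at $\mathbf u$. These two trajectories are monotone. Their limits are fixed points because $\sum_m\epsilon(m)=\infty$, and hence the limits coincide. ∎

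With CSI, a run started at $\boldsymbol\rho$ still stays below every equilibrium. But every trap is invariant under (5), by Proposition 1. If a disturbance moves the network of Theorem 4 into one of its upper traps, the algorithm never leaves that trap. Thus Proposition 2 fails with CSI.

## VI. Conclusion

Without CSI, the two-equilibrium structure of the collision channel extends to every regular symmetric receiver, and in particular to both capture models in Rayleigh fading. With perfect CSI, it fails in both models. Suitable networks have arbitrarily many stable equilibria for every finite positive guard zone and every finite capture ratio of at least $5/2$. For smaller capture ratios, we have shown that the number of equilibria is unbounded, but have not determined how many can be stable.

## Appendix

### A. Proof of Lemma 1

For positive sequences, concavity can be deduced from [9, Theorem 4.26] applied to $e^{s_1+\dots+s_m}f(-\mathbf s)$. We give a direct proof because we also need the strict inequalities.

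For $S\subseteq\{1,\dots,m\}$, let $f_S$ be $f$ with the Bernoulli variables outside $S$ set to zero. Let $Q_S=\nabla^2\ln f_S$, viewed as an $m\times m$ matrix. For $j\in S$, put $g_j=f_{S-j}/f_S$.

Since $f_S$ is affine in $e^{t_j}$, we have $\partial_j\ln f_S=1-g_j$. The $j$th column of $Q_S$ is thus $\mathbf v_j=-\nabla g_j$. Wherever $f_S>0$,
$$-\partial_jQ_S=\nabla^2g_j=g_j(Q_{S-j}-Q_S)+g_j^{-1}\mathbf v_j\mathbf v_j^T.\tag{6}$$

First assume that all $\alpha_k$ are positive. We prove $Q_S\preceq0$ by induction on $k=|S|$, starting from $Q_\emptyset=0$.

Consider $\mathbf t=\mathbf 0$, and put $g=\alpha_{k-1}/\alpha_k$. If $k=1$, the only possibly nonzero entry of $Q_S$ is $g(1-g)\le0$. If $k\ge2$, put $\tilde g=\alpha_{k-2}/\alpha_{k-1}$. On $S$, the diagonal entries of $Q_S$ are $g(1-g)$ and the others are $g(\tilde g-g)$. The eigenvalues of this block are $g(1-\tilde g)\le0$ and
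$$g\left[(k-1)(\tilde g-1)-k(g-1)\right]=g(\kappa_{k-1}-\kappa_k)\le0.$$

Now follow a ray $\mathbf t=-\tau\mathbf s$, where $\mathbf s\ge\mathbf 0$. By (6),
$$\frac{dQ_S}{d\tau}=P+AQ_S+Q_SA^T,$$
where
$$P=\sum_{j\in S}s_jg_jQ_{S-j},\qquad A=\frac12\Big(Q_SD-\sum_{j\in S}s_jg_j\,I\Big),$$
and $D$ is diagonal with entries $s_j/g_j$ on $S$ and zero elsewhere. By induction, $P\preceq0$. Let $U'=AU$ with $U(0)=I$. Then
$$(U^{-1}Q_SU^{-T})'=U^{-1}PU^{-T}\preceq0.$$
Hence $Q_S\preceq0$ along the ray, which completes the induction.

A regular sequence containing zeros is the limit, as $B\to\infty$, of the positive regular sequences $\alpha_0\prod_{l\le k}(1+\min\{\kappa_l,B\}/l)^{-1}$. Log-concavity passes to the limit.

For strictness, fix $\mathbf t<\mathbf 0$, where every $f_S$ is positive. Suppose $\mathbf h^TQ_S\mathbf h=0$ there. Then $Q_S\mathbf h=\mathbf 0$, and $\mathbf t$ is an interior maximum of the function $\mathbf h^TQ_S\mathbf h$. Equation (6) now gives $\mathbf h^TQ_{S-j}\mathbf h=0$ for every $j\in S$. Thus $\mathbf h^T(\nabla^2\ln f)\mathbf h=0$ implies $\mathbf h^TQ_S\mathbf h=0$ for every $S$.

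Let $k$ be the first index with $\alpha_k<\alpha_0$. For $|S|=k$,
$$f_S=\alpha_0-(\alpha_0-\alpha_k)\exp\Big(\sum_{j\in S}t_j\Big).$$
Its logarithm has negative second derivative in $\sum_{j\in S}t_j$. Therefore $\sum_{j\in S}h_j=0$ for every such $S$. This is impossible if $\mathbf h>\mathbf 0$, and it forces $\mathbf h=\mathbf 0$ if $k=1$. ∎

### B. Proof of Lemma 3

Put $c_0=1$ and $Z(\mathbf p)=\mathbb E\,c_K\le1$. When $Z(\mathbf p)>0$, define a distribution on sets of nodes by
$$\nu_{\mathbf p}(S)=\frac{c_{|S|}}{Z(\mathbf p)}\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i).$$
By (1), the indicator vector of $S$ has mean $\mathbf r(\mathbf p)/Z(\mathbf p)$.

On the open cube, put $y_i=\ln(p_i/(1-p_i))$. Then
$$\nu_{\mathbf p}(S)=c_{|S|}\exp\Big(\sum_{i\in S}y_i-\Lambda(\mathbf y)\Big),$$
where $\Lambda$ is the logarithm of the normalizing constant. Let $\mathcal P$ be the convex hull of the indicator vectors with $c_{|S|}>0$. It contains the origin and the unit vectors, so it has full dimension. For such a finite exponential family, $\nabla^2\Lambda$ is positive definite and the mean map $\nabla\Lambda$ is a diffeomorphism from $\mathbb R^n$ onto the interior of $\mathcal P$ [13, Section 3].

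The point $\theta\boldsymbol\rho$ is interior to $\mathcal P$ exactly when $\theta$ lies in some bounded interval $(0,\theta^*)$. Define $\mathbf y(\theta)=(\nabla\Lambda)^{-1}(\theta\boldsymbol\rho)$, let $\mathbf p(\theta)$ be the corresponding profile, and put $\sigma(\theta)=\theta Z(\mathbf p(\theta))$. Everything except property 3 follows at once.

Let $\mathbf q$ be as in property 3. All its coordinates are positive, so $V=\{i:q_i=1\}$ is nonempty. The mean of $\nu_{\mathbf q}$ is a multiple of $\boldsymbol\rho$, belongs to $\mathcal P$, and has a coordinate equal to one. It must therefore be $\theta^*\boldsymbol\rho$.

The relative entropy of $\nu_{\mathbf q}$ with respect to the family member with parameter $\mathbf y$ is
$$\ell(\mathbf y)=\text{constant}+\Lambda(\mathbf y)-\theta^*\boldsymbol\rho\cdot\mathbf y.$$
Its infimum is zero, because $\nu_{\mathbf p}\to\nu_{\mathbf q}$ as $\mathbf p\to\mathbf q$.

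The point $\mathbf y(\theta)$ minimizes $\ell(\mathbf y)+(\theta^*-\theta)\boldsymbol\rho\cdot\mathbf y$. Also, $\boldsymbol\rho\cdot\mathbf y(\theta)$ has derivative $\boldsymbol\rho^T(\nabla^2\Lambda)^{-1}\boldsymbol\rho>0$. For every $\mathbf y$ and every $\theta\ge\theta^*/2$, it follows that
$$\ell(\mathbf y(\theta))\le\ell(\mathbf y)+(\theta^*-\theta)\,\boldsymbol\rho\cdot\big(\mathbf y-\mathbf y(\theta^*/2)\big).$$
Hence $\ell(\mathbf y(\theta))\to0$, and $\nu_{\mathbf p(\theta)}\to\nu_{\mathbf q}$.

Since $\mathbf r(\mathbf q)>\mathbf 0$ and $(c_k)$ is nonincreasing, we have $\nu_{\mathbf q}(V)>0$. For the same reason, $c_{|V|+1}>0$ if $|V|<n$. Now use
$$\frac{\nu_{\mathbf p}(V-i)}{\nu_{\mathbf p}(V)}=\frac{c_{|V|-1}}{c_{|V|}}\,\frac{1-p_i}{p_i}\quad(i\in V),\qquad\frac{\nu_{\mathbf p}(V+i)}{\nu_{\mathbf p}(V)}=\frac{c_{|V|+1}}{c_{|V|}}\,\frac{p_i}{1-p_i}\quad(i\notin V).$$
Convergence of these ratios gives $\mathbf p(\theta)\to\mathbf q$. ∎

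### C. Proof of Theorem 4

In both models $a>1$. Let $\chi(s)=1+s$ for SINR capture and $\chi(s)=e^s$ for power capture. Write $s_+=\max\{s,0\}$, and define
$$F(x,y)=\int_0^y\chi\big((x-w^{1/a})_+\big)\,dw.$$

**Step 1: a large network.** Fix $\gamma_0,\dots,\gamma_L>0$, and put $N'=(e^\eta N)^a$. Group $A$ has $N$ nodes with transmission probability $x/N$. Group $B_j$ has $\lceil\gamma_jN'\rceil$ nodes with probability $y_j/N'$. Let $G=x+\sum_j\gamma_jy_j$. We claim that the throughputs of individual nodes satisfy
$$Nr_A\to xe^{-G},\qquad N'r_{B_j}\to F(x,y_j)e^{-G}\qquad(N\to\infty).\tag{7}$$

Give an $A$-node with gain $X$ the mark $v=Ne^{-X}$, and a $B_j$-node the mark $w=N'e^{-X}$. The marks are uniformly distributed, and the nodes transmit when $v<x$ and $w<y_j$, respectively. The marks of transmitters converge to independent Poisson processes, of rate $1$ on $(0,x)$ and rate $\gamma_j$ on $(0,y_j)$.

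Up to terms bounded in probability, transmitting $A$-nodes have gain $\ln N$ and transmitting $B$-nodes have gain $a\ln N$. In the limit, an $A$-packet therefore succeeds exactly when it is alone, and a $B$-packet fails if another $B$-packet is present.

A $B$-packet with mark $w$ survives a single $A$-packet with mark $v$ exactly when $v>w^{1/a}$. Under SINR capture it cannot survive two $A$-packets in the limit. Under power capture it survives any number whose marks all exceed $w^{1/a}$. In both cases its limiting success probability is $e^{-G}\chi((x-w^{1/a})_+)$. Integrating over the mark proves (7).

**Step 2: reduction to one variable.** Given $d_j>0$, define $y_j(x)$ by $F(x,y_j(x))=d_jx$. We have $F_y\ge1$. Also $F_x\le F$, because $\chi'\le\chi$. Thus
$$y_j'=\frac{d_j-F_x}{F_y}\ge\frac{d_j(1-x)}{F_y}>0\qquad(0<x<1).$$
The resulting profile $\mathbf p_N(x)$ is strictly increasing on $(0,1)$. Put
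$$\psi(x)=\ln x-x-\sum_j\gamma_jy_j(x).$$
Assign the demands $e^\lambda/N$ in group $A$ and $e^\lambda d_j/N'$ in group $B_j$. By (7), $r_i(\mathbf p_N(x))/\rho_i\to e^{\psi(x)-\lambda}$ in every group. Consequently, if
$$0<x^-<x^+<1,\qquad\psi(x^-)<\lambda<\psi(x^+),\tag{8}$$
then $[\mathbf p_N(x^-),\mathbf p_N(x^+)]$ is a trap for large $N$. We shall find $L$ disjoint intervals satisfying (8).

**Step 3: saturation.** Define
$$\beta(x)=F(x,x^a)-x^a=\int_0^xv^a\chi'(x-v)\,dv,\qquad d(x)=\frac{x^a+\beta(x)}{x}.$$
For SINR capture $\beta'=x^a$, and for power capture $\beta'=x^a+\beta$. In both cases $\beta''$, $\beta'''$ and $d'$ are positive for $x>0$.

The solution of $F(x,y)=d(\xi)x$ satisfies
$$y=d(\xi)x-\beta(x)+\Omega(x,\xi),\qquad\Omega(x,\xi)=\int_y^{x^a}\left[\chi\big((x-w^{1/a})_+\big)-1\right]dw.\tag{9}$$
If $x\le\xi$, then $y\ge x^a$ and $\Omega=0$. If $x>\xi$, then $\Omega\ge0$ and
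$$0<x^a-y=x\big(d(x)-d(\xi)\big)-\Omega.$$
In this case the integrand in (9) is $(x^a-w)/(ax^{a-1})+O((x^a-w)^2)$. It follows first that $\Omega=O((x-\xi)^2)$, and then that
$$\Omega(x,\xi)=\omega(\xi)(x-\xi)_+^2+O(|x-\xi|^3),\qquad\omega(\xi)=\frac{(\xi d'(\xi))^2}{2a\xi^{a-1}}>0.\tag{10}$$
The estimate is locally uniform in $\xi>0$.

**Step 4: choice of the groups.** There is $x_0\in(0,1)$ at which
$$(1-x)x^2\beta''+x\beta'-\beta-x^a>0.\tag{11}$$
For SINR capture, the left side is $x^b[bx(1-x)+bx/(b+1)-1]$. At $x=2/3$ the bracket is increasing in $b$, and equals $2/63$ when $b=5/2$. For power capture, the left side is $(1-x)[ax^{a+1}-(1-x^2)\beta']$, which is positive for $x<1$ close to $1$.

Set
$$\Gamma=\frac1{x_0^2\beta''(x_0)},\qquad R=\frac1{x_0}-1+\Gamma\beta'(x_0),\qquad\psi_0(x)=\ln x-(1+R)x+\Gamma\beta(x).$$
Then $\psi_0'(x_0)=\psi_0''(x_0)=0$ and $\mu:=\psi_0'''(x_0)/6>0$. Inequality (11) says that $R/\Gamma>d(x_0)$.

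For small $\delta>0$ and $j=1,\dots,L$, choose
$$\xi_j=x_0+(2j-1)\delta,\qquad d_j=d(\xi_j),\qquad\gamma_j=\frac{6\mu\delta}{\omega(x_0)}.$$
Determine $\gamma_0$ and $d_0$ from
$$\sum_{j=0}^L\gamma_j=\Gamma,\qquad\sum_{j=0}^L\gamma_jd_j=R+\mu\delta^2.$$
As $\delta\to0$, we have $\gamma_0\to\Gamma>0$ and $d_0\to R/\Gamma>d(x_0)$. So group $B_0$ has no $\Omega$-term in a fixed neighborhood of $x_0$. There, by (9),
$$\psi(x)=\psi_0(x)-\mu\delta^2x-\sum_{j=1}^L\gamma_j\Omega(x,\xi_j).$$

Take $\lambda=\psi_0(x_0)-\mu\delta^2x_0$. For bounded $s$, (10) gives
$$\frac{\psi(x_0+\delta s)-\lambda}{\mu\delta^3}=s^3-s-6\sum_{j=1}^L(s-2j+1)_+^2+O(\delta).$$
We have the identity $s^3-s-6(s-1)^2=(s-2)^3-(s-2)$. By repeated use of it, the main term equals $(s-2k)^3-(s-2k)$ on $[2k-1,2k+1]$, for $k=0,\dots,L$. Its value is $-3/8$ at $s=2j-\frac32$ and $3/8$ at $s=2j-\frac12$.

For small $\delta$, the disjoint intervals $[\xi_j-\delta/2,\,\xi_j+\delta/2]$ therefore satisfy (8). Fix such a $\delta$, and then a large $N$. We obtain $L$ strictly ordered traps inside $(0,e^{-a\eta})^n$. They remain traps for all nearby demands.

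**Step 5: stability.** The map $\mathbf r$ is $C^1$ on $(0,e^{-a\eta})^n$. Indeed, $\partial r_i/\partial p_i$ is the success probability of node $i$ at its threshold gain. For $j\ne i$, $\partial r_i/\partial p_j$ is the change in the throughput of $i$ when $j$ transmits at its threshold gain instead of remaining silent. These quantities are continuous because ties have probability zero on this set.

By Sard's theorem, we can choose a nearby demand vector that is a regular value of $\mathbf r$. Let $\mathbf q$ be the least equilibrium in one of the traps $[\mathbf l,\mathbf u]$. Then $\mathbf q\ge\Phi(\mathbf l)>\mathbf l$.

The matrix $D\Phi(\mathbf q)$ is nonnegative, so its spectral radius is an eigenvalue with a nonzero eigenvector $\mathbf v\ge\mathbf 0$. The radius is not one, because
$$I-D\Phi(\mathbf q)=\operatorname{diag}(q_i/\rho_i)\,D\mathbf r(\mathbf q)$$
is nonsingular.

If the radius exceeded one, we would have $\Phi(\mathbf q-\varepsilon\mathbf v)\le\mathbf q-\varepsilon\mathbf v$ for small $\varepsilon>0$. This follows from the derivative in coordinates with $v_i>0$, and from monotonicity in the others. Proposition 1 would then give an equilibrium in $[\mathbf l,\mathbf q-\varepsilon\mathbf v]$, contrary to the choice of $\mathbf q$.

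Hence each trap contains a stable equilibrium. By the implicit function theorem, these $L$ equilibria persist and remain stable on an open set of demands. ∎
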